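# Networked Markov Potential Games Are Intractable up to a Logarithmic Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a networked Markov potential game (NMPG), the agents in every $\kappa_G$-hop neighborhood share an exact potential function. Discounting makes the influence of more distant agents exponentially small, so one expects such a game to be nearly a potential game when $\kappa_G$ is large. We show that this is false. For every discount factor $\gamma$, computing a constant-accuracy Nash equilibrium is PPAD-hard in NMPGs with $n$ agents, bounded degree, three local states, and $\kappa_G=\Omega(\log n/\log(1/\gamma))$. On such games, independent policy gradient can have constant averaged Nash regret forever. The radius is optimal up to a constant factor: for a larger multiple of $\log n/\log(1/\gamma)$, the local potentials combine into an approximate global potential and a polynomial-time algorithm exists. Along the way we prove that a smooth $N$-player game whose Jacobian has antisymmetric part of operator norm at most $\lambda$ is within $O(\lambda\log N)$ of a potential game, and that this is tight.

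## 1 Introduction

Power grids, traffic systems and communication networks are operated by many self-interested agents, each interacting with a few others. Multi-agent reinforcement learning (MARL) for such systems needs structural assumptions, because approximate Nash equilibria are PPAD-hard to compute even in one-shot games on graphs of degree three (Rubinstein, 2018).

The most widely used assumption is the existence of a potential function. In a Markov potential game (MPG), a single function records every agent's gain from every unilateral deviation, and simple learning rules reach approximate equilibria in polynomial time. However, this is a condition on the entire system. Zhou, Chen, Lin and Wierman (2023) introduced NMPGs, which require a potential only on each neighborhood of radius $\kappa_G$, and analyzed a localized actor-critic method for them. Their regret bounds contain an error floor, expressed through an assumed decay modulus $\nu(\kappa_G)$ of the local potentials.

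It is natural to expect that the floor can be made to vanish as $\kappa_G$ grows. The potential condition holds exactly between nearby agents, and all the remaining agents together can change an agent's value by only $O(\gamma^{\kappa_G})$. The same decay justifies localization throughout cooperative networked MARL. This leads to our question: *Do local potentials of large radius make a networked Markov game tractable?*

### 1.1 Main Contributions

We answer the question negatively and determine the radius that is needed. Every two-action polymatrix game of degree three can be simulated, to any constant accuracy, by a bounded-degree NMPG with $\kappa_G\ge c_0\log n/\log(1/\gamma)$ (Theorem 1). Constant-accuracy Nash equilibria of NMPGs are therefore PPAD-hard, even for a centralized algorithm that knows the model (Corollary 1). In these games, the total influence on an agent from outside its neighborhood is $n^{-\Omega(1)}$. With no complexity assumption, we also show that independent policy gradient with exact gradients can have constant averaged Nash regret at every horizon (Theorem 2).

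We complement this with positive results (Theorem 3). Local potentials combine into an approximate global potential in three cases:

- $\kappa_G$ exceeds a larger multiple of $\log n/\log(1/\gamma)$;
- the maximum degree $\Delta$ satisfies $(\Delta-1)\gamma<1$;
- the network is planar or excludes a fixed minor.

In the last two cases the error tends to zero with $\kappa_G$, uniformly in $n$. Our hard games have degree $\gamma^{-O(1)}$, and degree three when $\gamma$ is close to one. Thus both the radius and the logarithm of the degree are optimal up to constant factors.

The reduction relies on a sharp stability version of the Monderer–Shapley criterion (Theorem 4). It bounds the distance to a potential game by the operator norm of the asymmetry, where earlier bounds use its largest row sum.

### 1.2 Related Work

**Markov Potential Games.** Potential games are due to Monderer and Shapley (1996). Polynomial convergence rates in MPGs were obtained by Leonardos et al. (2022) and Ding et al. (2022). Known hardness results for potential games concern exponentially small accuracy (Babichenko and Rubinstein, 2021). Constant-accuracy hardness is known for general-sum Markov games (Daskalakis et al., 2023), which have no potential structure.

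**MARL in Networked Systems.** The model and its exponential decay property come from Qu et al. (2020); see Zhang et al. (2026) for recent developments. Babichenko and Tamuz (2016) characterize potential games whose interactions have finite range. The closest work is Zhou et al. (2023), who show by a delay-line example that an NMPG need not be an MPG. The discrepancy in that example decays exponentially with the delay. We know of no earlier separation that persists as $\kappa_G$ grows.

**Near-Potential Games.** Approximate potentials were studied by Candogan et al. (2013) and Guo et al. (2023), and recent learning guarantees are given by Etesami (2026). Guo et al. (2024, Theorem 2.4) and Rokade et al. (2025, Corollary 1) bound the approximation error by the largest row sum of the asymmetry of second derivatives. Theorem 3(a) is a discrete version of that argument. The potential in Theorem 4 is a supremum over chains, in the spirit of Rockafellar (1966). Its logarithm is the one familiar from triangular truncation (Kwapień and Pełczyński, 1970).

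**Averaging Operators on $\mathrm{SL}_3$.** Lafforgue (2008) proved strong property (T) by connecting averaging operators through steps of exponentially small norm. The six-letter words and the two kinds of moves in Appendix B are adapted from Oppenheim (2023), who used them for $\mathrm{SL}_3(\mathbb Z)$. We work with polynomials over $\mathbb F_2$, where each step splits into small blocks.

## 2 Problem Description

**Network Structure.** The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of an undirected graph $\mathcal G$ with distance $\mathrm{dist}$. We write $N_i^\kappa=\{j:\mathrm{dist}(i,j)\le\kappa\}$. Agent $i$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$.

**Transitions and Rewards.** Given the current states and actions, the next local states are drawn independently from kernels $\mathcal P_i(\cdot\mid s_{N_i^1},a_i)$. The reward $r_i\in[0,1]$ is a function of the states and actions in $N_i^{\kappa_r}$.

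**Policies and Values.** Agent $i$ chooses a stationary policy $\xi_i(a_i\mid s_i)$. For a fixed initial distribution, its objective is $J_i(\xi)=\mathbb E_\xi\sum_{t\ge0}\gamma^tr_i(t)$. The following standard fact is proved in Appendix F.

**Lemma 1.** If $\xi_j=\xi'_j$ whenever $\mathrm{dist}(i,j)<r$, then
$$|J_i(\xi)-J_i(\xi')|\le\vartheta(r):=\gamma^{\max(r-\kappa_r,0)}/(1-\gamma).$$

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm, and $t^+=\max(t,0)$. For a function $\phi$ of a binary vector, $D_i\phi(z)=\phi(1,z_{-i})-\phi(0,z_{-i})$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless indicated otherwise.

## 3 Networked MPGs

The first two definitions are those of Zhou et al. (2023).

**Definition 1.** The game is a *$\kappa_G$-NMPG* if for every agent $c$ there is a function $\Phi_c$ such that
$$J_j(\xi_j',\xi_{-j})-J_j(\xi)=\Phi_c(\xi_j',\xi_{-j})-\Phi_c(\xi)\qquad\text{for all }j\in N_c^{\kappa_G},\ \xi,\ \xi_j'.$$

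**Definition 2.** Let $\text{NE-Gap}_i(\xi)=\max_{\xi_i'}J_i(\xi_i',\xi_{-i})-J_i(\xi)$. The policy $\xi$ is an *$\epsilon$-Nash equilibrium* if all these gaps are at most $\epsilon$. For a sequence $\xi(0),\dots,\xi(M-1)$,
$$\text{Avg-Nash-Regret}(M)=\max_i\frac1M\sum_{k=0}^{M-1}\text{NE-Gap}_i(\xi(k)).$$

**Definition 3.** A function $\Phi$ is an *$\alpha$-potential* of a game if, under every unilateral deviation, the change in $\Phi$ is within $\alpha$ of the change in the deviator's payoff.

### 3.1 An Example of NMPGs

We first describe the games that will be simulated. A *base game* consists of a rational vector $b\in[-1,1]^{n_0}$ and a rational matrix $B\in[-1,1]^{n_0\times n_0}$. For each $u$, at most three indices $v\ne u$ may have $B_{uv}\neq0$ or $B_{vu}\ne0$. For $p\in[0,1]^{n_0}$, put
$$g(p)=b+Bp,\qquad \mathrm{gap}_u(p)=g_u(p)^+-p_ug_u(p)\ \ge 0.$$
After rescaling by a constant, a two-action polymatrix game of degree three is a base game with zero diagonal. Here $p_u$ is the probability of action 1, $g_u$ is the advantage of that action, and $\mathrm{gap}_u$ is the Nash gap.

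There is an easy way to turn such a polymatrix game into an NMPG. Replace each edge by a path of more than $2\kappa_G$ agents who only relay the actions. No neighborhood then contains two decision makers, so Definition 1 holds. However, the delay multiplies every interaction by about $\gamma^{2\kappa_G}$, and the game becomes trivial at constant accuracy. By Lemma 1, interactions of constant strength must occur between nearby agents, and these are exactly the pairs constrained by Definition 1.

## 4 Reduction Design

We replace each base player by a population and each edge by a sparse expander. We then add small corrections to the payoffs, which move the asymmetry of the game from the edges of the expander to distant pairs of agents.

### 4.1 Spreading: From a Sparse Graph to a Dense One

Let $m$ be a power of two, $q=2^m$, and $\Gamma=\mathrm{SL}_3(\mathbb F_q)$. Let $\Pi$ be the $\Gamma\times\Gamma$ matrix with all entries $1/|\Gamma|$.

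A *$d$-block matrix* is a $\Gamma\times\Gamma$ matrix that becomes block diagonal after permuting rows and columns. Its blocks are square, have size at most $2^{32d}$ and norm at most $2^{-d/2}$, and have entries in $2^{-24d}\mathbb Z$.

**Lemma 2.** There are symmetric stochastic $\Gamma\times\Gamma$ matrices $T_d$, for $d=1,2,4,\dots,m$, such that:

- (a) each row of $T_d$ has at most $2^{32d}$ nonzero entries, each at most $2^{-d}$;
- (b) for $d<m$, $T_d-T_{2d}$ is a sum of 18 matrices, each an average of at most $2^{56d}$ $d$-block matrices;
- (c) $\|T_d-\Pi\|=O(2^{-d/2})$.

All these matrices can be computed in time $2^{O(m)}$. They commute with right multiplication by $\Gamma$, which permutes their blocks.

### 4.2 Cancellation: Potentials for Small Blocks

The next lemma shows that an asymmetry of small operator norm can be cancelled by uniformly small changes in the payoffs. Circuits and formulas have arbitrary Boolean gates of fan-in at most two.

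**Lemma 3.** Let $d\ge128$ be a power of two. Let $A$ be an antisymmetric $N\times N$ matrix with $N\le2^{33d}$, $\|A\|\le2^{-d/2}$, and entries in $2^{-24d}\mathbb Z$. There is a function $\Psi_A$ on $\{0,1\}^N$ with
$$|D_i\Psi_A(z)-(Az)_i|\le300\cdot2^{-d/4}\qquad\text{for all }i,z.$$
Its values have $O(d)$ binary digits and are computed by a circuit of depth $O(d)$ that can be built in time $2^{O(d)}$. The map $A\mapsto\Psi_A$ commutes with relabeling the coordinates.

### 4.3 Realization: Computing Payoffs on a Network

A *formula system* on a set $V$ of players is a list of Boolean formulas $F$ in the variables $(z_i)_{i\in V}$. Each formula has an owner in $V$ and an integer level $\ell(F)\ge1$. For an integer $K\ge 1$, the system is *$K$-bounded* if, for every $\ell$:

- formulas of level $\ell$ have depth at most $K\ell$;
- each player owns at most $2^{K\ell}$ of them;
- each variable labels at most $2^{K\ell}$ of their leaves.

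**Lemma 4.** Fix $K$ and a rational $\gamma\in(0,1)$, and put $\eta=1/(24K+16)$. From a $K$-bounded system with levels at most $m$, one can build a network $\mathcal G\supseteq V$ of size $O_{K,\gamma}(|V|2^{O(Km)})$, in time polynomial in this bound, with the following properties.

(a) The maximum degree is at most $3$ if $\gamma\ge2^{-\eta}$, and at most $1+\gamma^{-2/\eta}$ otherwise.

(b) At most $2\gamma^{-2r/\eta}$ players lie within distance $r$ of any player.

(c) Let rational weights $w_F\ge0$ satisfy $\sum_{F\text{ owned by }i}w_F2^{\ell(F)/8}\le W$ for every $i$, where $W$ is a positive integer. Then one can construct in polynomial time a Markov game on $\mathcal G$ with three local states and $\kappa_r=1$. Agents outside $V$ have one action. Players have two actions, and
$$J_i(\xi)=\frac{\rho_0}{W}\sum_{F\text{ owned by }i}w_F\,\mathbb E_\xi F(z),$$
where $z$ is the vector of actions at time $0$. The number $\rho_0$ depends only on $K$ and $\gamma$, and $\gamma^5/2\le(1-\gamma)\rho_0\le1$.

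(d) If a group acts freely on $V$ and preserves the formula system, then $\mathcal G$ can be chosen so that the action extends to it.

The network is fixed before the weights are chosen. We use this to let the weights depend on distances in $\mathcal G$.

### 4.4 The Reduction

Fix a base game $(b,B)$ and an accuracy $\delta$. Let $d_0\ge128$ be a power of two that is sufficiently large in terms of $\delta$. Let $m$ be the least power of two with $2^m\ge\max(n_0,C)$, for a sufficiently large constant $C=C(\gamma,\delta)$; in particular, $m\ge2d_0$. The players form the populations $V_u=\{u\}\times\Gamma$, and $V=\bigcup_uV_u$.

Let $\tilde B$ be $B\otimes T_{d_0}$ with its diagonal set to zero, and put
$$A_d=\tfrac12(B-B^\top)\otimes T_d .$$
The antisymmetric part of $\tilde B$ is $A_{d_0}$.

Apply Lemma 2(b) to each pair $u<v$ with $B_{uv}\ne B_{vu}$. Each resulting block $\Theta$ gives a *gadget*: a matrix $\pm\begin{pmatrix}0&\Theta\\-\Theta^\top&0\end{pmatrix}$ on a subset of $V_u\cup V_v$. This yields a list $\mathcal L_d$ of gadgets with weights $w_A\ge0$ such that
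$$A_d-A_{2d}=\sum_{A\in\mathcal L_d}w_AA. \tag{1}$$
Every gadget satisfies the hypotheses of Lemma 3. Each player belongs to $2^{O(d)}$ gadgets of $\mathcal L_d$, of total weight at most $3\cdot18=54$. Define the correction
$$e_i(z)=\sum_{d=d_0,2d_0,\dots,m/2}\ \ \sum_{A\in\mathcal L_d\text{ containing }i}w_A\big(D_i\Psi_A(z)-(Az)_i\big). \tag{2}$$

> **Algorithm 1: Simulation by an NMPG**
>
> 1. Express the terms $b_uz_i$, $\tilde B_{ij}z_iz_j$, $z_ie_i(z)$ and $-(A_m)_{ij}z_iz_j$ by formulas owned by $i\in V_u$, as specified in Appendix D.
> 2. Build the network $\mathcal G$ of Lemma 4.
> 3. Set $\kappa_G=\lfloor\eta m/(8\log_2(1/\gamma))\rfloor$. Write $A_m=A^{\rm near}+A^{\rm far}$, where $A^{\rm near}$ keeps the entries with $\mathrm{dist}(i,j)\le2\kappa_G$.
> 4. Choose the weights so that, up to a common scale and an additive constant, player $i\in V_u$ receives $z_i\omega_i(z)$, where
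> $$\omega_i(z)=b_u+(\tilde Bz)_i+e_i(z)-(A^{\rm near}z)_i. \tag{3}$$

## 5 Reduction Analysis

### 5.1 Assumptions

Our hardness result uses the following theorem of Rubinstein (2018). There is a constant $\epsilon_1>0$ such that finding an $\epsilon_1$-Nash equilibrium of a two-action polymatrix game of degree three, with payoffs in $[0,1]$, is PPAD-hard.

Hardness of the averaged Nash regret needs a stronger statement, which is used only in Corollary 1(b).

**Assumption 1 (PCP for PPAD).** There are constants $\epsilon_*,\delta_*>0$ such that, for the same class of games, it is PPAD-hard to find a profile in which all but a $\delta_*$ fraction of the players have Nash gap at most $\epsilon_*$.

This was conjectured by Babichenko et al. (2016). A recent preprint (OpenAI, 2026) presents a proof of the conjecture in its generalized-circuit form.

### 5.2 Results

For a policy $\xi$, let $\bar p_u(\xi)$ be the average over $V_u$ of the probability of action 1 at time 0.

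**Theorem 1.** There are absolute constants $c_0>0$ and $\gamma_0<1$ with the following property. Fix a rational $\gamma\in(0,1)$ and $\delta\in(0,1)$. In polynomial time, Algorithm 1 maps every base game to a $\kappa_G$-NMPG with $n$ agents, $|\mathcal S_i|\le3$, $|\mathcal A_i|\le2$, $\kappa_r=1$, and
$$\kappa_G\ge c_0\frac{\log n}{\log(1/\gamma)}.$$
The maximum degree is at most $3$ if $\gamma\ge\gamma_0$, and $\gamma^{-O(1)}$ otherwise. There is a number $\rho=\Omega_\delta(\gamma^5/(1-\gamma))$ such that, for every $\xi$ and $u$,
$$\mathrm{gap}_u(\bar p(\xi))\le\delta+\frac1{\rho|V_u|}\sum_{i\in V_u}\text{NE-Gap}_i(\xi). \tag{4}$$

The constructed games have exact Nash equilibria, since their payoffs are those of a finite game in $z$.

**Corollary 1.** There is an absolute constant $\epsilon_0>0$ with the following property. Fix a rational $\gamma\in(0,1)$, put $\epsilon=\epsilon_0\gamma^5/(1-\gamma)$, and consider NMPGs with the parameters of Theorem 1.

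- (a) Finding an $\epsilon$-Nash equilibrium is PPAD-hard.
- (b) Under Assumption 1, finding a list of policies with $\text{Avg-Nash-Regret}\le\epsilon$ is PPAD-hard.

Values lie in $[0,1/(1-\gamma)]$, so for $\gamma\ge1/2$ the accuracy is a constant fraction of their range. A $\kappa_G$-NMPG is also an NMPG for every smaller radius. Hence, unless PPAD has randomized polynomial-time algorithms, no polynomial-time learner has a Nash gap guarantee that tends to zero with $\kappa_G$ uniformly in $n$.

The next result is unconditional. Independent policy gradient is Algorithm 1 of Zhou et al. (2023). It uses softmax policies, starts at $\theta=0$, and updates $\theta_i\leftarrow\theta_i+\beta\nabla_{\theta_i}J_i(\theta)$ for all $i$ simultaneously.

**Theorem 2.** For every rational $\gamma\in(0,1)$, there are arbitrarily large NMPGs with the parameters of Theorem 1 such that:

- (a) every $\alpha$-potential has $\alpha=\Omega(\gamma^5/(1-\gamma))$;
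- (b) for every step size $0<\beta\le1-\gamma$ and every $M$, independent policy gradient has $\text{Avg-Nash-Regret}(M)=\Omega(\gamma^5/(1-\gamma))$.

This range includes the step size used by Zhou et al. Their bounds are not contradicted, since they involve further assumptions and constants that depend on the instance. Theorem 2 shows that Definition 1 alone does not make the error floor small.

We now give conditions under which local potentials do suffice.

**Theorem 3.** Consider a $\kappa_G$-NMPG.

(a) It has an $\alpha$-potential with
$$\alpha=4\max_i\sum_{j:\,\mathrm{dist}(i,j)>2\kappa_G}\vartheta(\mathrm{dist}(i,j)).$$

(b) Suppose $\mathcal N$ has a random partition into sets of diameter at most $\kappa_G$ that splits each $N_i^r$ with probability at most $\Lambda r/\kappa_G$. Then the game has an $\alpha$-potential with
$$\alpha=\frac{2\Lambda}{(1-\gamma)\kappa_G}\Big(\kappa_r+\frac1{1-\gamma}\Big).$$

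(c) Suppose the local state and action spaces have bounded size and an $\alpha$-potential exists. Given $\alpha$ and a simulator, an $(\alpha+\epsilon)$-Nash equilibrium can be found with high probability in time polynomial in $n$, $1/\epsilon$ and $1/(1-\gamma)$.

Part (a) gives $\alpha\le\epsilon$ as soon as
$$\kappa_G\ge\frac{\kappa_r}2+\frac{\log\big(4n/(\epsilon(1-\gamma))\big)}{2\log(1/\gamma)},$$
which matches Theorem 1 up to a constant factor. For maximum degree $\Delta\ge2$ with $(\Delta-1)\gamma<1$, it gives $\alpha=O_{\Delta,\gamma,\kappa_r}\big(((\Delta-1)\gamma)^{2\kappa_G}\big)$. Graphs with no $K_h$ minor have the partitions required in (b), with $\Lambda=O(h)$ (Abraham et al., 2014).

Our last theorem is the general principle behind Lemma 3.

**Theorem 4.** Consider $N$ players with compact convex Euclidean strategy sets $X_i$ of diameter at most one. Let their payoffs $f_i$ be $C^2$ on a neighborhood of $X=\prod_iX_i$, and put $\omega=(\nabla_{x_i}f_i)_i$. Suppose that $\|\frac12(\nabla\omega-\nabla\omega^\top)\|\le\lambda$ on $X$, where $\lambda>0$. Then the game has an $\alpha$-potential with
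$$\alpha=(4\log_2N+18)\lambda.$$
For every $N$, some such game has no $\alpha$-potential with $\alpha<(\ln N-1)\lambda/\pi$.

For example, a linear network game with independent weights $\pm1/N$ has asymmetry with row sums of order one. Theorem 4 gives $\alpha=O(\log N/\sqrt N)$ with high probability.

### 5.3 Proof Sketch

**The game has local potentials.** By (1), adding the correction of level $d$ replaces the asymmetry $A_d$ by $A_{2d}$, up to an exact potential game. After all levels, only $A_m$ remains. Its entries are at most $2^{-m}$, and only $O(2^{m/2})$ players lie within distance $2\kappa_G$ of a given player. The remaining asymmetry between nearby players can therefore be subtracted at negligible cost.

**The game simulates the base game.** The correction of level $d$ has size $O(2^{-d/4})$, so the total correction is small. Computing it takes $O(d)$ layers of gates. We arrange the network so that this delay costs a discount of only about $2^{-d/8}$, which the small size of the correction absorbs. The expansion of $T_{d_0}$ then shows that most players face approximately the population averages.

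## 6 Conclusion

Exact local potentials and exponential decay do not together make a networked Markov game tractable. On general bounded-degree networks the potentials must have radius $\Theta(\log n/\log(1/\gamma))$. A smaller radius suffices under geometric conditions such as slow growth or an excluded minor.

Our hard networks are algebraic, most of their agents only relay or compute, and we have not optimized the constants. It remains open whether local potentials always combine on random regular networks, and where the exact boundary between degree and discount factor lies.

# Appendices

## A Proofs of Theorem 4 and Lemma 3

### A.1 A variational potential

Work under the hypotheses of Theorem 4. For $a,a'\in X$, let
$$I(a,a')=\int_0^1\langle\omega(a+s(a'-a)),a'-a\rangle\,ds.$$
Fix $x^0\in X$, a number $\tau\ge\lambda$, and an integer $k\ge2$. Define
$$\Psi(x)=\max_{\substack{x^1,\dots,x^{k-1}\in X\\x^k=x}}\ \sum_{j=1}^k\big[I(x^{j-1},x^j)-c_j(x^j-x^{j-1})\big],\qquad c_j(y)=\tau\sum_i\big(\|y_i\|^2+4j\|y_i\|\big). \tag{5}$$

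**Lemma 5.** If $(\lambda/\tau)^{k-1}\sqrt N<1$, then $\Psi$ is a $(4k+1)\tau$-potential.

*Proof.* Write $a_s=a+s(a'-a)$. Differentiating under the integral and using $\omega(a')=\int_0^1\frac{d}{ds}[s\,\omega(a_s)]\,ds$ gives
$$\nabla_{a'}I-\omega(a')=\int_0^1s\big(\nabla\omega(a_s)^\top-\nabla\omega(a_s)\big)(a'-a)\,ds.$$
Thus $\|\nabla_{a'}I-\omega(a')\|\le\lambda\|a'-a\|$. Since $I(a,a')=-I(a',a)$, we also have $\|\nabla_aI+\omega(a)\|\le\lambda\|a'-a\|$.

Take a maximizing chain and put $y^j=x^j-x^{j-1}$. Let $\sigma_j$ be the square root of the number of players with $y_i^j\ne0$, so that $\|y^j\|\le\sigma_j$. Fix $1\le j<k$, and let $v$ be the gradient of $I(x^{j-1},x^j)+I(x^j,x^{j+1})$ in $x^j$. The two terms $\pm\omega(x^j)$ cancel, so
$$\|v\|\le\lambda(\sigma_j+\sigma_{j+1}).$$

Suppose that $y_i^{j+1}\ne0$, and move $x_i^j$ toward $x_i^{j+1}$ at unit speed. This is feasible by convexity. The cost $c_{j+1}$ falls at rate at least $4(j+1)\tau$, while $c_j$ rises at rate at most $(4j+2)\tau$. Optimality therefore forces $\|v_i\|\ge2\tau$.

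Consequently $2\tau\sigma_{j+1}\le\lambda(\sigma_j+\sigma_{j+1})$, and so $\sigma_{j+1}\le(\lambda/\tau)\sigma_j$. As $\sigma_1\le\sqrt N$, we obtain $\sigma_k<1$. This means that $x^{k-1}=x$, so the last summand of (5) is zero.

Let $x'$ differ from $x$ only in the strategy of player $i$. Then $I(x,x')=f_i(x')-f_i(x)$. Replacing the last point of the chain by $x'$ gives
$$\Psi(x')\ge\Psi(x)+f_i(x')-f_i(x)-(4k+1)\tau.$$
Exchanging $x$ and $x'$ completes the proof. ∎

### A.2 Proof of Theorem 4

For the upper bound, apply Lemma 5 with $\tau=2\lambda$ and $k=\lfloor\log_4N\rfloor+2$.

For the lower bound, take $X_i=[0,1]$ and $f_i(x)=x_i(Ax)_i$, where $A_{ii}=0$ and $A_{ij}=\lambda/(\pi(i-j))$ otherwise. Hilbert's inequality gives $\|A\|\le\lambda$. Starting from $0$, switch players $1,\dots,N$ to $1$ in order, and then back to $0$ in the same order.

Player $i$ gains $(\lambda/\pi)H_{i-1}$ from its first move and $(\lambda/\pi)H_{N-i}$ from its second, where $H_j$ is the $j$th harmonic number. The average gain per move is $(\lambda/\pi)(H_N-1)$. The increments of any function sum to zero around this cycle, so $\alpha$ is at least this average. ∎

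### A.3 Proof of Lemma 3

Apply Lemma 5 with
$$X=[0,1]^N,\quad f_i(x)=x_i(Ax)_i,\quad x^0=0,\quad\lambda=2^{-d/2},\quad\tau=2^{-d/4},\quad k=70.$$
Its hypothesis holds because $69/4>33/2$. Hence $|D_i\Psi(z)-(Az)_i|\le281\tau$, and it suffices to compute $\Psi(z)$ to within $\tau$.

**A contraction.** Let $\mathbf x=(x^1,\dots,x^{k-1})$ and $\mathbf x_i=(x_i^1,\dots,x_i^{k-1})$. Since $I(a,a')=a'^\top Aa$, the objective in (5) has the form
$$S(\mathbf x)=Q(\mathbf x)-\sum_iR(\mathbf x_i;z_i),\qquad Q(\mathbf x)=\sum_{j=1}^k(x^j)^\top Ax^{j-1}.$$
The $j$th block of $\nabla Q$ is $A(x^{j-1}-x^{j+1})$, so $\nabla Q$ is $2\lambda$-Lipschitz. The function $R(\cdot\,;z_i)$ is strongly convex with modulus $2\tau/k^2$. Indeed, every sequence $t_0=0,t_1,\dots,t_k$ satisfies $\sum_jt_j^2\le k^2\sum_j(t_j-t_{j-1})^2$.

Define
$$\mathcal T(\mathbf x)=\operatorname*{arg\,max}_{\mathbf x'\in[0,1]^{(k-1)N}}\Big\{\langle\nabla Q(\mathbf x),\mathbf x'\rangle-\sum_iR(\mathbf x_i';z_i)\Big\}.$$
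By strong convexity, $\mathcal T$ has Lipschitz constant at most $k^2\lambda/\tau\le2^{-d/8}$. By first-order optimality, a maximizer $\mathbf x^*$ of $S$ is a fixed point of $\mathcal T$.

Start at $0$ and apply $\mathcal T$ 320 times, each time rounding every coordinate down to a multiple of $2^{-40d}$. The result $\hat{\mathbf x}$ satisfies $\|\hat{\mathbf x}-\mathbf x^*\|\le3\sqrt{kN}\,2^{-40d}$. The function $S$ is $2\sqrt{kN}$-Lipschitz on the cube. Therefore $\Psi_A(z):=S(\hat{\mathbf x})$ is within $6kN2^{-40d}\le\tau$ of $\Psi(z)$.

**The circuit.** The computation has a constant number of stages, and all numbers have $O(d)$ bits. Each stage applies, in parallel, operations of one of two kinds.

The first kind is a function of $O(d)$ bits, which has a circuit of depth $O(d)$ obtained from its truth table. This covers products, the values of $R$, and the rounded maximization in $\mathcal T$, which separates over $i$. The table for that maximization is found by solving convex piecewise quadratic programs in a fixed dimension.

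The second kind is an exact sum of $2^{O(d)}$ numbers. Carry-save addition reduces it to a sum of two numbers in $O(d)$ rounds of constant depth.

The total depth is $O(d)$, and the construction takes time $2^{O(d)}$. Every stage, as a function, treats the coordinates symmetrically. This gives the assertion about relabeling. ∎

## B Proof of Lemma 2

Identify $\mathbb F_q$ with the quotient of $\mathbb F_2[t]$ by an irreducible polynomial of degree $m$. For $r\ne s$ and $f\in\mathbb F_2[t]$, consider the elementary matrix in $\Gamma$ with $(r,s)$ entry $f$. Let $x_{rs}(f)$ be the $\Gamma\times\Gamma$ permutation matrix of left multiplication by it. Put
$$X_{rs}(a)=2^{-a}\sum_{\deg f<a}x_{rs}(f).$$
This is an average over a group, so it is an orthogonal projection. Define
$$R^+(a_1,\dots,a_6)=X_{12}(a_1)X_{13}(a_2)X_{23}(a_3)X_{21}(a_4)X_{31}(a_5)X_{32}(a_6),$$
$$R^-(a_1,\dots,a_6)=X_{23}(a_1)X_{13}(a_2)X_{12}(a_3)X_{32}(a_4)X_{31}(a_5)X_{21}(a_6).$$

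Take any three consecutive letters $X,Z,Y$ of either word, with underlying permutations $x(\cdot),z(\cdot),y(\cdot)$. The commutation relations of elementary matrices show that $z$ commutes with $x$ and $y$. In characteristic two they also give
$$y(f')x(f)=x(f)y(f')z(ff'). \tag{6}$$

**Switching.** If $c\ge a+a'$, then $Z(c)$ absorbs the commutator in (6), so $X(a)Z(c)Y(a')=Y(a')Z(c)X(a)$. Thus, if $a_2\ge a_1+a_3$ and $a_5\ge a_4+a_6$, then
$$R^\pm(a_1,\dots,a_6)=R^\mp(a_3,a_2,a_1,a_6,a_5,a_4). \tag{7}$$

**Changing an interior letter.** Suppose that $a,a',c,c'\in[d,8d]$ and $c<c'\le a+a'-d$. We claim that
$$\Theta=X(a)\big(Z(c)-Z(c')\big)Y(a')$$
is a $d$-block matrix.

By (6), the products $x(f)y(f')z(f'')$ with degrees below $a$, $a'$ and $a+a'$, respectively, form a group of order at most $2^{32d}$. The matrix $\Theta$ is block diagonal along its orbits. Its entries are multiples of $2^{-(a+a'+c')}$, and hence of $2^{-24d}$.

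To bound the norm, decompose $\mathbb R^\Gamma$ into the joint eigenspaces of the commuting symmetric involutions $z(f)$, $\deg f<a+a'$. On each eigenspace, $z(f)$ acts by a character $\chi(f)\in\{\pm1\}$. The eigenspaces are orthogonal and are invariant under $x$ and $y$.

The operator $Z(c)-Z(c')$ vanishes on an eigenspace unless the least $j$ with $\chi(t^j)=-1$ exists and satisfies $c\le j<c'$. In that case it is the identity. On such an eigenspace, write $X=X(a)$ and $Y=Y(a')$. For $\deg f<a$ and $\deg f'<a'$, relation (6) gives
$$Yx(f)Y=Yy(f')x(f)Y=\chi(ff')\,Yx(f)Y.$$
So $Yx(f)Y=0$ unless $\chi(ff')=1$ for all such $f'$.

The fraction of $f$ with this property is $2^{-\mathrm{rk}}$, where $\mathrm{rk}$ is the rank over $\mathbb F_2$ of the $a\times a'$ matrix with entries $\mathbf 1\{\chi(t^{r+s})=-1\}$, for $0\le r<a$ and $0\le s<a'$. This matrix is zero for $r+s<j$ and one for $r+s=j$. It therefore contains a nonsingular triangular submatrix of size
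$$\min(a,\ a',\ j+1,\ a+a'-1-j)\ge d.$$
Hence $\|XY\|^2=\|YXY\|\le2^{-d}$ on the eigenspace, which proves the claim.

**Doubling the scale.** Let $R_d=R^+(2d,4d,2d,2d,4d,2d)$. By (7), this also equals $R^-$ with the same arguments. In units of $d$, consider the sequence
$$\begin{aligned}(2,4,2,2,4,2)&\to(2,4,5,2,4,2)\to(2,4,5,7,4,2)\to(2,4,7,7,4,2)\\&\to(2,8,7,7,4,2)\to(2,8,7,7,8,2)\to(2,8,4,7,8,2)\\&\to(2,8,4,4,8,2)\equiv(4,8,2,2,8,4)\\&\to(4,8,4,2,8,4)\to(4,8,4,4,8,4).\end{aligned}$$
The symbol $\equiv$ is the exact switch (7). Each of the nine arrows changes one interior entry, and both values of that entry are at most the sum of its neighbors minus one. Thus $R_d-R_{2d}$ is a sum of nine products, each consisting of one matrix $\pm\Theta$ and three other letters.

Set $T_d=R_dR_d^\top$. Then
$$T_d-T_{2d}=(R_d-R_{2d})R_d^\top+R_{2d}(R_d-R_{2d})^\top$$
is a sum of 18 products. In each, the letters outside $\Theta$ or $\Theta^\top$ have total degree at most $24d+32d$. Expanding them into permutation matrices proves (b).

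For (a), the total degree in $T_d$ is $32d$. The entries of $X_{12}(2d)$ are at most $2^{-d}$, and multiplication by doubly stochastic matrices does not increase the largest entry. All the matrices are built from left multiplications, which gives the stated symmetry. The running time is $2^{O(m)}$ because $|\Gamma|\le q^8$.

**The last scale.** Let $U^+$ and $U^-$ be the upper and lower unitriangular subgroups of $\Gamma$. The matrix $T_m$ is convolution by the law $\mu$ of $ulu'$, where $u,u'\in U^+$ and $l\in U^-$ are independent and uniform.

The minors $g_{31}$ and $g_{21}g_{32}-g_{22}g_{31}$ are constant on each double coset $U^+gU^+$. When both are nonzero, Gaussian elimination reduces $g$ to an antidiagonal matrix determined by them, so they determine the double coset. Let $\nu$ be the $U^+$-bi-invariant law under which the minors are uniform on $(\mathbb F_q^\times)^2$.

The minors of $l$ are $l_{31}$ and $l_{21}l_{32}-l_{31}$. Conditioned on these and $l_{21}$ being nonzero, $\mu$ becomes $\nu$. So $\mu$ and $\nu$ are within $3/q$ in total variation.

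For uniform $g\in\Gamma$, the minors are entries of $g$ and $g^{-1}$, and each vanishes with probability at most $1/q$. Left multiplication by diagonal matrices acts transitively on pairs of nonzero values. So the uniform law is within $2/q$ of $\nu$.

It follows that $\|T_m-\Pi\|\le10/q$. Summing the bounds $\|T_d-T_{2d}\|\le18\cdot2^{-d/2}$ proves (c). ∎

## C Proof of Lemma 4

If $\gamma\ge2^{-\eta}$, set $h=1$ and $L=\lfloor\eta/\log_2(1/\gamma)\rfloor$. Otherwise, set $L=1$ and $h=\lceil\log_2(1/\gamma)/\eta\rceil$. In both cases,
$$\eta/2\le(L/h)\log_2(1/\gamma)\le\eta. \tag{8}$$

**The network.** For each player $i$, build a binary *broadcast tree* whose leaves are the occurrences of $z_i$ in the formulas. Occurrences of level $\ell$ can be placed at depth at most $(K+1)\ell$, by hanging a tree of depth at most $K\ell$ from the $\ell$th vertex of a path. In the same way, build a *collecting tree* whose leaves are the roots of the formulas owned by $i$. Join $i$ to the roots of both trees.

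Within each broadcast tree, formula and collecting tree, keep only the leaves and the vertices whose depth is a multiple of $h$. Join each kept vertex to its nearest kept ancestor. A kept gate computes its composition with the deleted gates immediately below it. Finally, replace every edge by a path of length $L$.

The maximum degree is at most $2^h+1$, which gives (a). Players have degree at most two, so at most $2\cdot2^{hr/L}$ players lie within distance $r$ of a player. Together with (8), this gives (b). For (d), build the trees for one player in each orbit and translate them.

Orient the edges from the players through the broadcast trees and the formulas to the collecting trees. Let $t_F$ be the greatest length of such a route from a player through $F$ to its owner. Then $t_F\le L\big((3K+2)\ell(F)/h+5\big)$, so (8) gives
$$\gamma^{t_F}\ge\gamma^{5L}2^{-\ell(F)/8}. \tag{9}$$

**The dynamics.** Every agent has states $\{\bot,0,1\}$ and starts at $\bot$.

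- A player at $\bot$ moves to the state equal to its action and remains there.
- A vertex on a route from a player to a formula root, including that root, moves to $\bot$ if any of its inputs is $\bot$. Otherwise it applies its gate or copies its input.
- Each remaining vertex moves to $1$ with probability $\sum_v\pi_v\mathbf 1\{s_v=1\}$, and to $0$ otherwise. The sum is over its inputs, and the $\pi_v$ are nonnegative with sum at most one.

Player $i$ receives reward one whenever its neighbor on the collecting side is in state $1$. All other rewards are zero.

The root of $F$ equals $\bot$ until a deterministic time and equals $F(z)$ afterward. Let $\pi_F$ be the product of the coefficients on the collecting route of $F$. By linearity, the expected reward of $i$ at time $t$, given $z$, is $\sum_F\pi_FF(z)\mathbf 1\{t\ge t_F\}$, where $F$ ranges over the formulas it owns. Hence
$$J_i=\frac1{1-\gamma}\sum_F\pi_F\gamma^{t_F}\,\mathbb EF(z).$$

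Any nonnegative vector $(\pi_F)$ with sum at most one can be realized, by splitting mass proportionally down the tree. Choose $\pi_F=w_F\gamma^{5L-t_F}/W$. These numbers sum to at most one by (9). This proves (c) with $\rho_0=\gamma^{5L}/(1-\gamma)$. The lower bound on $\rho_0$ holds because either $L=1$ or $\gamma^{5L}\ge2^{-5\eta}\ge1/2$. ∎

## D Proofs of Theorem 1 and Corollary 1

### D.1 The formula system

Player $i\in V_u$ owns three types of formulas. A term $wF$ with $w<0$ is replaced by $|w|(1-F)$, which changes the payoff by a constant.

1. The terms $b_uz_i$ and $\tilde B_{ij}z_iz_j$ have level $d_0$. There are $2^{O(d_0)}$ nonzero terms, of total weight at most $5$.

2. For each gadget $A\in\mathcal L_d$ containing $i$, consider
$$z_i\big(D_i\Psi_A(z)-(Az)_i\big)+300\cdot2^{-d/4}\in[0,\,600\cdot2^{-d/4}].$$
By Lemma 3, each of its $O(d)$ binary digits is a formula of depth $O(d)$ in the variables of the gadget, since unfolding a circuit preserves depth. Give each digit level $d$, and weight equal to $w_A$ times its place value. The total weight of this type at level $d$ is $O(2^{-d/4})$.

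3. For each $j$ with $(A_m)_{ij}\ne0$, the formula for $-(A_m)_{ij}z_iz_j$ has level $m$. There are at most $3|\Gamma|$ of these. Its weight, assigned after the network is built, is $|A^{\rm near}_{ij}|$.

At level $\ell$, a variable occurs only in formulas whose owners share with it a gadget or a nonzero matrix entry of that level. There are $2^{O(\ell)}$ such formulas, each with $2^{O(\ell)}$ leaves. The system is therefore $K$-bounded for an absolute constant $K$. Put $\gamma_0=2^{-\eta}$.

By Lemmas 2 and 3, the functions above are permuted by right multiplication by $\Gamma$. We choose the formulas for one player in each population and translate them. By Lemma 4(d), the matrix $A^{\rm near}$, and hence the payoffs (3), have the same symmetry.

By Lemma 4(b) and the choice of $\kappa_G$, at most $2\cdot2^{m/2}$ players lie within distance $2\kappa_G$ of $i$. Lemma 2(a) then gives
$$\sum_j|A^{\rm near}_{ij}|\le2^{1-m/2}. \tag{10}$$
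Consequently,
$$\sum_{F\text{ owned by }i}w_F2^{\ell(F)/8}\le5\cdot2^{d_0/8}+\sum_dO(2^{-d/8})+2^{1-3m/8}\le W,$$
for an integer $W\ge1/\delta$ that depends only on $\delta$.

Put $\rho=\rho_0/W$, $p_i=\xi_i(1\mid\bot)$, and $\bar\omega_i=\mathbb E_\xi\omega_i(z)$. The $z_i$ are independent, and $\omega_i$ does not depend on $z_i$. Lemma 4(c) therefore gives
$$J_i(\xi)=\rho\,p_i\bar\omega_i+\text{const},\qquad\text{NE-Gap}_i(\xi)=\rho(\bar\omega_i^+-p_i\bar\omega_i). \tag{11}$$

The network has $O_\gamma(n_02^{O(m)})$ agents, and $2^m\le\max(n_0,C)^2$. So the construction takes polynomial time. For large $C$, we have $\log n=O(m)$ with an absolute constant, and $\kappa_G\ge\eta m/(16\log_2(1/\gamma))$. This proves the bound on $\kappa_G$.

### D.2 The local potentials

Let $\tilde B^{\rm sym}=\frac12(\tilde B+\tilde B^\top)$, which has zero diagonal, and define
$$\phi(z)=\sum_u\sum_{i\in V_u}b_uz_i+\tfrac12z^\top\tilde B^{\rm sym}z+\sum_d\sum_{A\in\mathcal L_d}w_A\Psi_A(z).$$
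Summing (1) over $d$ gives $\sum_d\sum_Aw_AA=A_{d_0}-A_m$. Since $\tilde B=\tilde B^{\rm sym}+A_{d_0}$, equations (2) and (3) yield the exact identity
$$\omega_i(z)=D_i\phi(z)+(A^{\rm far}z)_i. \tag{12}$$

Fix any agent $c$, and let $P=V\cap N_c^{\kappa_G}$. Any two members of $P$ are within distance $2\kappa_G$, so $A^{\rm far}$ vanishes on $P\times P$. Therefore
$$\phi_c(z)=\phi(z)+\sum_{i\in P}\sum_{j\in V\setminus P}A^{\rm far}_{ij}z_iz_j$$
satisfies $D_i\phi_c=\omega_i$ for every $i\in P$. By (11), the function $\Phi_c(\xi)=\rho\,\mathbb E_\xi\phi_c(z)$ satisfies Definition 1 for these players. All other agents in $N_c^{\kappa_G}$ have only one policy. Hence the game is a $\kappa_G$-NMPG.

### D.3 The simulation inequality

Lemma 3 gives $|e_i|=O(2^{-d_0/4})$. The diagonal entries removed from $B\otimes T_{d_0}$ are at most $2^{-d_0}$ in absolute value. Together with (10), this shows that for $i\in V_u$,
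$$\bar\omega_i=b_u+\big((B\otimes T_{d_0})p\big)_i+O(2^{-d_0/4}).$$
For any $y\in[0,1]^\Gamma$, the Cauchy–Schwarz inequality and Lemma 2(c) give
$$|\Gamma|^{-1}\|(T_{d_0}-\Pi)y\|_1\le\|T_{d_0}-\Pi\|=O(2^{-d_0/2}).$$
Apply this to the at most four populations $v$ with $B_{uv}\ne0$. For $d_0$ large enough in terms of $\delta$, we obtain
$$\frac1{|V_u|}\sum_{i\in V_u}|\bar\omega_i-g_u(\bar p)|\le\delta. \tag{13}$$
The expression $t^+-p_it$ is 1-Lipschitz in $t$ and affine in $p_i$. Averaging (11) over $V_u$ and using (13) proves (4). ∎

### D.4 Proof of Corollary 1

Rescale the polymatrix game into a base game, and rescale $\epsilon_1$ and $\epsilon_*$ by the same constant.

For (a), take $\delta=\epsilon_1/2$. By (4), every $\rho\delta$-Nash equilibrium $\xi$ gives an $\epsilon_1$-Nash equilibrium $\bar p(\xi)$ of the base game.

For (b), take $\delta=\epsilon_*\delta_*/2$, and suppose that a list of policies has averaged Nash regret at most $\rho\delta$. Averaging (4) over the list and over $u$ shows that some member satisfies $n_0^{-1}\sum_u\mathrm{gap}_u(\bar p)\le\epsilon_*\delta_*$. Such a member is found by evaluating these gaps. By Markov's inequality, it solves the problem in Assumption 1.

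In both cases $\delta$ is absolute, so $\rho\delta=\Omega(\gamma^5/(1-\gamma))$. ∎

## E Proof of Theorem 2

Apply the construction, with $m$ an arbitrarily large power of two, to
$$g(p)=B(p-p^*),\qquad B=\begin{pmatrix}1/10&1\\-1&1/10\end{pmatrix},\qquad p^*=(1/4,\,1/4).$$
Appendix D used the minimality of $m$ only for the running time. The absolute constant $\delta$ is chosen below.

**Part (a).** Start at $z=0$. One player at a time, switch on $V_2$, switch on $V_1$, switch off $V_2$, and switch off $V_1$. By (10) and (12), the total gain of these $4|\Gamma|$ moves is
$$2\rho\sum_{i\in V_1,\,j\in V_2}A^{\rm far}_{ij}\ge2\rho|\Gamma|(1-2^{1-m/2})\ge\rho|\Gamma|.$$
Thus every $\alpha$-potential has $\alpha\ge\rho/4$.

**Part (b).** We first show that $p^*$ is the only zero of $\mathrm{gap}_1+\mathrm{gap}_2$. At a zero, put $w=p-p^*\in[-1/4,3/4]^2$. If $g_u\ne0$, then $|w_u|\ge1/4$ and $w_u$ has the sign of $g_u$.

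Suppose that $g_1\ne0$. Then $g_2=-w_1+w_2/10$ has the sign opposite to $g_1$. It follows that $g_1=w_2+w_1/10$ has the sign of $g_2$, a contradiction. If $g_2\ne0$, then $|w_2|\ge1/4$ forces $g_1\ne0$. Hence $g=0$ and $p=p^*$.

Next, let $y_i=\theta_{i,\bot,1}-\theta_{i,\bot,0}$, so that $p_i=1/(1+e^{-y_i})$. By (11), the update is
$$y_i\leftarrow y_i+2\beta\rho\,p_i(1-p_i)\bar\omega_i.$$
By the symmetry in Appendix D.1, all members of a population have the same $y_i$ and $\bar\omega_i$ at every iteration. So (13) gives $|\bar\omega_u-g_u(p)|\le\delta$.

Let $x\in\mathbb R^2$ be the pair of logits minus the logits of $p^*$. Initially $\|x\|>1$. The update is $x\leftarrow x+2\beta\rho v$, where $\|v\|\le1/2$ if $\delta\le1/2$. Its length is therefore at most $\beta\rho\le1/W\le\delta$. For $\|x\|\le1$, Taylor expansion gives
$$v=(3/16)^2Bx+O(\|x\|^2+\delta),\qquad\langle x,v\rangle\ge\tfrac1{10}(3/16)^2\|x\|^2-O(\|x\|^3+\delta\|x\|).$$

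Choose a small absolute $r\in(0,1)$, and then $\delta\le r/2$, so that $\langle x,v\rangle\ge0$ whenever $r/2\le\|x\|\le r$. In this annulus $\|x\|$ cannot decrease, and one step cannot cross the annulus. Hence $\|x\|\ge r/2$ at all iterations.

The iterates $p$ thus avoid a fixed neighborhood of $p^*$. By compactness, $\mathrm{gap}_1(p)+\mathrm{gap}_2(p)\ge c$ outside that neighborhood, where $c>0$ depends only on $r$. Require also that $\delta\le c/4$. By (4) and symmetry, at every iteration,
$$\text{NE-Gap}_i+\text{NE-Gap}_j\ge\rho c/2\qquad(i\in V_1,\ j\in V_2).$$
So $\text{Avg-Nash-Regret}(M)\ge\rho c/4$ for every $M$. ∎

## F Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Couple the two processes with the same initial state and the same local randomness. By induction on $t$, the states and actions at time $t$ agree at all agents whose distance from $i$ is less than $r-t$. Thus the rewards of $i$ agree for $t<r-\kappa_r$. ∎

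**Proof of Theorem 3(a).** Fix a reference policy $\xi^0$, and put
$$\Phi(\xi)=\sum_j\big[J_j(\xi_{\le j},\xi^0_{>j})-J_j(\xi_{<j},\xi^0_{\ge j})\big].$$
Fix a deviation from $\xi_i$ to $\xi_i'$, and let $\partial_i$ be the corresponding difference operator. For $j>i$, let $\partial_j$ be the difference between using $\xi_j$ and using $\xi_j^0$. Evaluate $\partial_i\partial_j$ with the other agents before $j$ at $\xi$ and those after $j$ at $\xi^0$. Then
$$\partial_i\Phi=\partial_iJ_i(\xi_{<i},\cdot,\xi^0_{>i})+\sum_{j>i}\partial_i\partial_jJ_j,$$
$$\partial_iJ_i(\cdot,\xi_{-i})=\partial_iJ_i(\xi_{<i},\cdot,\xi^0_{>i})+\sum_{j>i}\partial_i\partial_jJ_i.$$
If $\mathrm{dist}(i,j)\le2\kappa_G$, some $N_c^{\kappa_G}$ contains both agents, and both mixed differences equal $\partial_i\partial_j\Phi_c$. Otherwise, each is at most $2\vartheta(\mathrm{dist}(i,j))$ in absolute value, by Lemma 1. Subtracting the two identities proves (a).

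**Proof of Theorem 3(b).** For each set $C$ of the partition, choose $c(C)\in C$, so that $C\subseteq N^{\kappa_G}_{c(C)}$. Define
$$\Phi(\xi)=\mathbb E\sum_C\Phi_{c(C)}(\xi_C,\xi^0_{-C}).$$
A deviation by $i$ changes only the summand with $i\in C$, and changes it by exactly the change in $J_i(\xi_C,\xi^0_{-C})$. Let $R=\mathrm{dist}(i,\mathcal N\setminus C)$. By Lemma 1, the error is at most
$$2\,\mathbb E\vartheta(R)=2\sum_{r\ge\kappa_r}\gamma^{r-\kappa_r}\Pr(R\le r)\le\frac{2\Lambda}{(1-\gamma)\kappa_G}\Big(\kappa_r+\frac1{1-\gamma}\Big).$$

**Proof of Theorem 3(c).** We may assume that $\alpha\le1/(1-\gamma)$. By the performance difference lemma, $J_i$ is $(1-\gamma)^{-2}$-Lipschitz in $\xi_i$ for the norm $\max_{s_i}\|\xi_i(\cdot\mid s_i)\|_1$. Thus each agent has a grid of polynomial size that always contains an $\epsilon/4$-best response.

In each round, estimate the gains of all unilateral deviations to grid policies to within $\epsilon/8$, using truncated simulations. If an estimate exceeds $\alpha+\epsilon/2$, make one such deviation. Otherwise stop.

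Each deviation increases the $\alpha$-potential by at least $3\epsilon/8$. Its range is at most $2n/(1-\gamma)$, because any two policies are joined by $n$ unilateral deviations. There are therefore $O(n/(\epsilon(1-\gamma)))$ rounds. By Hoeffding's inequality and a union bound, polynomially many samples make all the estimates accurate with high probability. At termination, every Nash gap is at most $\alpha+7\epsilon/8$. ∎
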